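# Sharp Analysis and Reduction of the Number of Training Runs in Multiple Source Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple source adaptation learns a target task from few labels by training on a well chosen mixture of $k$ source datasets. Every mixture tried costs one training run, and the reference algorithm for general hypothesis classes uses $(k/\varepsilon)^{k-1}$ runs to reach accuracy $\varepsilon$. This article determines how many runs are needed when training is a black box.

When the target is a mixture of the sources and risks are measured exactly, the worst-case number of runs on ordinary mixtures is $\varphi^k$ up to a factor $O(\sqrt k)$, where $\varphi$ is the golden ratio. It falls to $\Theta(k)$ if the labels of some sources may be flipped. When the target is only within discrepancy $\Delta$ of a mixture, the best excess risk that $N$ runs can guarantee is $(k/\log N)\Delta$ up to a logarithmic factor, for all budgets from polynomial to exponential.

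An exponential separation persists with finite samples. With flipped labels, a nearly linear number of runs attains the optimal target sample rate up to a logarithm. The price is a factor $\sqrt k$ on the source sampling error and a factor $k$ on the discrepancy. Up to logarithms, both factors are unavoidable for polynomially many runs, even if every example may be reweighted and relabelled.

## 1. Introduction

A learner often has abundant data from several *sources* and only a few labelled examples from the *target* of interest. It is then common to train models on several mixtures of the sources and to compare them on the target examples. This practice extends to the choice of pretraining data for language models (Liu et al., 2025). Its cost is dominated by the number of models trained.

The statistical side of the problem was settled by Mansour et al. (2021). If the target is close to a mixture of $k$ sources, not knowing this mixture costs about $\sqrt{k/n_0}$ in excess risk for $n_0$ target labels, however rich the hypothesis class. Their algorithm, LMSA, trains one model per point of a grid of the simplex, for a total of $(k/\varepsilon)^{k-1}$ runs. They also propose two cheaper variants for convex losses. The first is a coordinate descent over the same exponentially large dictionary, and the second is a heuristic for a nonconvex min-max problem.

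Related work gives a tree search over the simplex for strongly convex losses (Faw et al., 2020) and a stochastic method for estimating mixture weights (Deng et al., 2023). Wegel et al. (2026) refine the statistical bounds through covers of the Pareto front, whose size may again be exponential. These works leave open how many training runs the problem requires, and which guarantees survive under a smaller budget.

The article answers both questions. The answer depends on whether a source may receive a negative weight, which in binary classification means training on its flipped labels. The main results are as follows.

1. With nonnegative weights and exact risks, an optimal classifier is found within $F_{k+3}=O(\varphi^k)$ runs, where $F_k$ is the Fibonacci sequence. This count does not depend on $\varepsilon$. Conversely, $\Omega(\varphi^k/\sqrt k)$ runs are necessary. With signed weights, the complexity is $\Theta(k)$ (Theorem 1).
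2. If the target is within discrepancy $\Delta$ of a mixture, the best approximation factor for $N$ runs is $k/\log N$, up to a factor $O(\log(2k/\log N))$. The constant factor of LMSA therefore requires exponentially many runs (Theorem 2).
3. With finite samples, $O(k\log^3n_0)$ signed runs attain the target rate $\sqrt{k\log n_0/n_0}$ (Theorem 3). Both quantities are optimal up to logarithms. Nonnegative weights need $e^{\Omega(k)}$ runs even for a constant accuracy (Theorem 4).
4. With polynomially many runs, the benefit of pooling the source samples can be lost, even when the target is exactly a mixture. No such algorithm can thus match the guarantee of LMSA (Theorem 4).

Several ingredients come from earlier work. Giving each task a real score of either sign, computed from a small dimensional summary of the data, is a technique of Tiomoko et al. (2020) for least-square support vector machines. Chen and Feng (2026) prove that label reversal can statistically outperform reweighting when a source opposes the target. Here the correct weights are nonnegative, and negative weights serve only to find them.

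When all feature vectors are known in advance, Du et al. (2020) and Lattimore et al. (2020) show that the misspecification of a linear model is amplified by about $\sqrt k$. Theorem 2 shows that this factor is squared when the features must be discovered by optimization. Its upper bound uses the tensor powers of Barvinok (2014). Its lower bound hides a spike in a ball, as in oracle bounds for the diameter of a convex body (see Brieden et al., 2001). Other borrowed tools are credited where they are used.

Section 2 introduces the framework. Section 3 presents the results for exact risks, where they take their simplest form. Section 4 treats finite samples, and Section 5 concludes. All proofs are in the appendix.

**Notation.** We write $[k]=\{1,\dots,k\}$ with $k\ge2$, and $\mathcal S$ for the probability simplex of $\mathbb R^k$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|v\|_A^2=v^{\sf T}Av$. The Loewner order is $\preceq$. We set $F_1=F_2=1$ and $\varphi=(1+\sqrt5)/2$. The letters $c,C$ denote positive absolute constants which may change from line to line.

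## 2. The Multiple Source Framework

### 2.1 The exact setting

Tasks $1,\dots,k$ are the sources and Task $0$ is the target. Each task is a law of pairs $(x,y)$ with $y\in\{\pm1\}$. The *margin* of a binary classifier $h$ on an example is $yh(x)$, and its *score* on Task $i$ is
$$a_i(h)=\mathbb E_i[yh(x)]=1-2\,\mathbb P_i(h(x)\ne y).$$
Let $a(h)=(a_1(h),\dots,a_k(h))^{\sf T}$, and let $\mathcal H$ be a class of classifiers for which $a(\mathcal H)$ is compact. Define
$$\Delta(\lambda)=\sup_{h\in\mathcal H}|a_0(h)-\lambda^{\sf T}a(h)|,\qquad \Delta=\min_{\lambda\in\mathcal S}\Delta(\lambda),\qquad \mathcal E(f)=\sup_{h\in\mathcal H}a_0(h)-a_0(f).$$
Thus $\Delta(\lambda)$ is twice the discrepancy of Mansour et al. (2021), and $\mathcal E(f)$ is twice the excess misclassification rate. If the target is a mixture of the sources, then $\Delta=0$.

A *run* at $v\in\mathbb R^k$ returns a maximizer $h$ of $v^{\sf T}a(h)$ over $\mathcal H$, together with $a(h)$ and $a_0(h)$. It is a *mixture run* if $v\ge0$. A general, or *signed*, run is ordinary risk minimization with weights $|v_i|$, after flipping the labels of the sources with $v_i<0$. The rule for breaking ties is part of the problem instance.

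A *learner* chooses its runs adaptively, possibly at random. It outputs any classifier $f$ that is a function of the predictions of the trained classifiers. It has no other access to $\mathcal H$, and only its runs are counted. All our algorithms output one of the trained classifiers.

### 2.2 Statistical modelling

In the finite sample setting, the learner receives $n_0$ target examples. For each source $i$, it also receives $n_i$ training examples and $n_i$ validation examples. All examples are independent. The class $\mathcal H$ has VC dimension at most a known $d\ge1$ and satisfies the usual measurability conditions. We set
$$D=\operatorname{diag}(1/n_1,\dots,1/n_k).$$

A run now gives a real weight $w_l$ to each training or target example and returns a maximizer of $\sum_lw_ly_lh(x_l)$. The learner sees the label and the task of each example, and the predictions of each trained classifier on all examples.

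A *run at $v$* gives weight $v_i/n_i$ to each training example of source $i$ and weight zero to the target examples. It maximizes $v^{\sf T}\hat a(h)$, where $\hat a(h)$ is the vector of training scores. A *mixture run* has source weights of this form with $v\ge0$, and arbitrary target weights.

In this notation, Theorem 1 and Proposition 1 of Mansour et al. (2021) give the following guarantee for LMSA. For any $\lambda\in\mathcal S$, with probability at least $0.9$,
$$\mathcal E\le C\Big(\sqrt{k\log(kn_0)/n_0}+\sqrt{d\log\textstyle\sum_in_i}\;\|\lambda\|_D+\Delta(\lambda)\Big).\tag{1}$$

## 3. Highlights of the main results

This section works in the exact setting.

### 3.1 Ordinary mixtures and the golden ratio

Suppose that $\Delta(\lambda)=0$ for an unknown $\lambda\in\mathcal S$. Each trained classifier gives one linear equation $\lambda^{\sf T}a(h)=a_0(h)$, so the mixtures compatible with past runs form a section of the simplex. It suffices to train at the vertices of this section. A related use of corner weights appears in the linear support method of Cheng (1988).

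> **Algorithm 1: search with mixture runs.**
> 1. Set $V=\mathcal S$.
> 2. Perform a run at every vertex of $V$.
> 3. If $\mu\mapsto\mu^{\sf T}a(h)$ is constant on $V$ for every returned $h$, output the one with largest $a_0(h)$.
> 4. Otherwise, intersect $V$ with the sets $\{\mu:\mu^{\sf T}a(h)=a_0(h)\}$ for all returned $h$, and go to Step 2.

No method based on mixture runs has a smaller exponential rate.

**Theorem 1 (Number of runs).** *Consider the exact setting with $\Delta=0$.*

*(i) Algorithm 1 achieves $\mathcal E=0$ with at most $F_{k+3}\le C\varphi^k$ mixture runs.*

*(ii) There is $\eta_k>0$ with the following property. If a learner makes at most $N$ mixture runs and achieves $\mathcal E<\eta_k$ with probability at least $1/2$ whenever the target is a mixture of the sources, then*
$$N\ge\frac12\max_{0\le2j<k}\binom{k-j}{j}\ge c\,\frac{\varphi^k}{\sqrt k}.$$

*(iii) With signed runs, $2k+1$ runs suffice to achieve $\mathcal E=0$, and $k/2$ runs are necessary to achieve $\mathcal E<1$ with probability at least $1/2$.*

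The golden ratio is the growth rate of the largest number of vertices of a polytope with $k$ facets. In the hard instances, a mixture run returns the good classifier only near one vertex of $V$. All other runs return classifiers whose scores are constant on $V$, and so say nothing about the right vertex. A negative weight can cancel the scores of these classifiers and expose the good one.

**Remark 1 (Other losses).** The proof of (i) uses only the linearity of the risk in the data distribution. It therefore applies to any bounded loss, convex or not.

**Remark 2 (On the accuracy $\eta_k$).** The number $\eta_k$ comes from a compactness argument and may be very small. Theorem 4(i) gives an exponential lower bound, with a smaller base, at a constant accuracy.

### 3.2 Trading runs for robustness

Real targets are rarely exact mixtures. Let $\alpha(k,N)$ be the infimum of the numbers $\alpha$ for which some learner with at most $N$ signed runs achieves $\mathcal E\le\alpha\Delta$ with probability at least $1/2$ on every instance.

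**Theorem 2 (Optimal approximation factor).** *For every $q\in[k]$, a deterministic learner achieves $\mathcal E\le66\,(k/q)\Delta$ with at most $C(2ek/q)^{4q}$ runs. Moreover, for $Ck^4\le N\le e^k$,*
$$c\,\frac{k}{\log N}\;\le\;\alpha(k,N)\;\le\;C\,\frac{k}{\log N}\,\log\frac{2k}{\log N}.$$
*The lower bound holds for every $N\ge2$.*

The factor is the product of two effects, each of size $\sqrt{k/\log N}$. First, $N$ runs explore the set $a(\mathcal H)$ only up to this factor. Second, $N$ target scores, each perturbed by $\Delta$, determine a linear form on the explored set only up to this factor times $\Delta$.

## 4. The General Framework

### 4.1 Main ideas

With finite samples, each target score carries an error of order $n_0^{-1/2}$. Treating this error as a discrepancy gives the rate $k/\sqrt{n_0}$, and hence requires $k^2$ target labels. Averaging over classifiers does not directly help, because they are evaluated on the same examples and their errors are correlated.

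The covariance of these errors does have a bounded trace, so it is large in only a few directions. We identify those directions on a small batch of target examples and discard them. We then train further classifiers to recover the discarded information. The dimension of the missing information is halved at each stage.

To choose the further runs, we draw Gaussian weight vectors whose covariance represents the missing information. Measuring a Gaussian width through an optimization oracle is also used by Katz-Samuels et al. (2020). Here each new classifier receives the weight that exactly doubles a determinant, which controls the number of runs and the number of target labels together.

### 4.2 A nearly linear number of runs

For a large absolute constant $C_1$, set
$$L=\log(1+n_0^3),\quad \ell=\lceil C_1L\rceil,\quad J=\lceil4kL\rceil\ell,\quad \Gamma=C_1\sqrt{d+kJL^2},\quad \varepsilon_0=10\sqrt{kL/n_0}.$$
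Let $\bar s=\lfloor\log_2k\rfloor+1$. For an accuracy parameter $\varepsilon\in[\varepsilon_0,1/2]$, define
$$r_s=2^{-s}k,\qquad \theta_s=2^{s/2}\varepsilon^2/k,\qquad b_s=\lceil4L/\theta_s\rceil.$$
For $s<\bar s$ we have $r_s\ge1$ and $b_s\ge16Lr_s$. Also $r_{\bar s}<1$ and $2\sum_{s<\bar s}b_s\le36kL/\varepsilon^2\le0.36\,n_0$.

From the first half of the target sample, reserve two batches of size $b_s$ for each $s<\bar s$, all disjoint. Split the validation examples into $J$ blocks, each containing $\lfloor n_i/J\rfloor$ examples of every source $i$.

> **Algorithm 2: search with signed runs at accuracy $\varepsilon$.**
>
> **Initialize** $P_0=I+(k\Gamma^2/\varepsilon^2)D$ and $A_0=P_0+(k^2/\varepsilon^2)I$.
>
> **For** $s=0,\dots,\bar s-1$:
> 1. Set $B=0$. Repeat the following *probe* until $\ell$ consecutive probes pass.
>    - Draw $g\sim\mathcal N(0,R)$, where $R=(P_s+B)^{-1}-(A_s+B)^{-1}$.
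>    - Run at $g$ and at $-g$. Keep the classifier $h$ with the larger $|g^{\sf T}\hat a(h)|$.
>    - Compute its vector $\tilde a$ of scores on an unused validation block.
>    - If $\tilde a^{\sf T}R\tilde a\le\theta_s$, the probe *passes*. Otherwise set $t=1/(\tilde a^{\sf T}(P_s+B)^{-1}\tilde a)$, *record* $(h,\tilde a,t)$, and add $t\tilde a\tilde a^{\sf T}$ to $B$.
> 2. Let $(h_j,\tilde a_j,t_j)$ be the records of this stage. Let $X_s$ have rows $\sqrt{t_j}\,\tilde a_j^{\sf T}$, and let $\psi_s(x,y)$ have entries $\sqrt{t_j}\,yh_j(x)$.
> 3. Let $\hat\Sigma_s$ be the average of $\psi_s\psi_s^{\sf T}$ on the first batch. Let $\Pi_s$ project onto its eigenspaces with eigenvalue at most $b_s$.
> 4. Set $A_{s+1}=P_s+X_s^{\sf T}X_s$ and $P_{s+1}=P_s+X_s^{\sf T}\Pi_sX_s$.
>
> **Output** the result of a run at $\hat\lambda=P_{\bar s}^{-1}\sum_sX_s^{\sf T}\Pi_s\bar\psi_s$, where $\bar\psi_s$ is the average of $\psi_s$ on the second batch of stage $s$.

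A stage without records contributes zero to these formulas. The complete learner applies Algorithm 2 for every $\varepsilon=2^j\varepsilon_0\le1/2$ with $j\ge0$. It keeps the output with the best score on the second half of the target sample. If $\varepsilon_0>1/2$, it returns the result of an arbitrary run.

**Theorem 3 (Finite sample guarantee).** *Assume $n_i\ge J$ for all $i\in[k]$. The learner above makes at most $CkL^3$ runs and, with probability at least $0.9$,*
$$\mathcal E\le C\min_{\lambda\in\mathcal S}\left\{\sqrt{\frac{kL}{n_0}}+\sqrt{k(d+k^2L^4)}\,\|\lambda\|_D+k\sqrt L\,\Delta(\lambda)\right\}.\tag{2}$$

Apart from its runs, this learner performs only polynomial-time linear algebra. The first term of (2) matches that of (1), and the order $\sqrt{k/n_0}$ is necessary for any algorithm (Mansour et al., 2021). When $d\ge k^2$, the other two terms exceed those of (1) by the factors $\sqrt k$ and $k$, up to logarithms.

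### 4.3 Limits of learning with few runs

The next result shows that neither factor can be avoided. In parts (ii) to (iv), the learner may choose the weight and the label of each example separately.

**Theorem 4 (Finite sample lower bounds).** *Let $k$ be even, $n_1=\dots=n_k=n$ and $N\ge2$. Fix a learner making at most $N$ runs. In each case below, there is an instance on which the stated bound on $\mathcal E$ holds with probability at least $0.9$.*

*(i) Suppose that all runs are mixture runs, $n\ge Ck^2$ and $N\le e^{k/144}/60$. The target is a mixture of the sources, the VC dimension is at most $C(k^2+n_0)$, and $\mathcal E\ge1/2$.*

*(ii) Suppose that $N\le k/10$. Then $\Delta=0$, the VC dimension is at most $C(n_0+\log k)$, and $\mathcal E\ge1$.*

*In the last two cases, suppose that $C(n_0+k+\log(nN))\le d\le n$. The VC dimension is at most $d$.*

*(iii) For any given $\Delta_0>0$, the instance has $\Delta\le\Delta_0$ and*
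$$\mathcal E\ge c\min\left\{\frac{k\Delta_0}{\log N},\frac1{\sqrt{\log N}}\right\}.$$

*(iv) The target is a mixture with weights $\lambda$ satisfying $\|\lambda\|_D^2=2/(kn)$, and*
$$\mathcal E\ge c\sqrt{\frac{kd}{\log N}}\;\|\lambda\|_D.$$

**Remark 3 (Separation with polynomial sample sizes).** In (i), take $n_0=Ck\log k$ and let $n$ be a large enough polynomial in $k$. Theorem 3 gives $\mathcal E\le0.01$ with $O(k\log^3k)$ signed runs. On the same family of instances, mixture runs need $e^{\Omega(k)}$ trials to reach $\mathcal E<1/2$.

**Remark 4 (Loss of pooling).** In (iv), the target mixes $k/2$ sources equally. The source term of (1) is then about $\sqrt{d/(kn)}$, which reflects the pooled sample size. With polynomially many runs, the error is at least of order $\sqrt{d/n}$ up to a logarithm, as if only one source sample were available.

## 5. Concluding remarks

The cost of choosing a data mixture depends sharply on the weights that may be tried. Ordinary mixtures require $\varphi^{k+o(k)}$ runs in the worst case, whereas flipped labels reduce this to about $k$ runs and preserve the target sample rate. Larger budgets then buy robustness to an imperfect mixture model, at the rate $k/\log N$.

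The lower bounds are worst-case statements about black-box training, and they do not exclude faster methods for structured classes. The exponential bounds for nonnegative weights concern one weight per source. Two gaps remain: the factor $\sqrt k$ in Theorem 1 and the logarithm in Theorem 2. We also do not know whether, for superpolynomial budgets, one algorithm can combine the factor $k/\log N$ with the target rate $\sqrt{k/n_0}$.

## Appendix A

### A.1 Upper bounds of Theorem 1

Let $\lambda\in\mathcal S$ satisfy $\Delta(\lambda)=0$.

**Mixture runs.** The polytope $V$ always contains $\lambda$. Suppose that Algorithm 1 stops, and let $h_v$ be the classifier returned at the vertex $v$. Its linear form is constant on $V$, so $v^{\sf T}a(h_v)=\lambda^{\sf T}a(h_v)=a_0(h_v)$. Write $\lambda=\sum_v\pi_vv$ as a convex combination of vertices. For every $h\in\mathcal H$,
$$a_0(h)=\sum_v\pi_v\,v^{\sf T}a(h)\le\sum_v\pi_v\,v^{\sf T}a(h_v)\le\max_va_0(h_v).$$
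The output is therefore optimal.

If the algorithm does not stop, the dimension of $V$ strictly decreases. Each $V$ is an affine section of $\mathcal S$ and has at most $k$ facets. By the upper bound theorem (McMullen, 1970), an $s$-dimensional polytope with at most $k$ facets has at most
$$\binom{k-\lceil s/2\rceil}{\lfloor s/2\rfloor}+\binom{k-1-\lfloor s/2\rfloor}{\lceil s/2\rceil-1}$$
vertices. We sum over $s$ using $\sum_j\binom{m-j}{j}=F_{m+1}$. Even dimensions contribute at most $F_{k+1}+F_{k-1}$, and odd dimensions at most $2F_k$. The total is at most $F_{k+3}$.

**Signed runs.** Maintain a list of linearly independent vectors, initially empty. Choose $v\ne0$ orthogonal to the list and run at $\pm v$. If a returned $h$ has $v^{\sf T}a(h)\ne0$, append $a(h)$. Otherwise $v$ is orthogonal to $a(\mathcal H)$, and we append $v$.

After $k$ steps the list is a basis of $\mathbb R^k$. Its vectors of the second kind are orthogonal to $a(\mathcal H)$, so those of the first kind, say $a(h_j)$, form a basis of the span of $a(\mathcal H)$. Any solution $\hat\lambda$ of the equations $\hat\lambda^{\sf T}a(h_j)=a_0(h_j)$ then satisfies $\hat\lambda^{\sf T}a=a_0$ on $\mathcal H$. A last run at $\hat\lambda$ returns an optimal classifier. ∎

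### A.2 Upper bound of Theorem 2

We use two known results.

- **Barycentric spanners** (Awerbuch and Kleinberg, 2008). For a compact set spanning $\mathbb R^k$, $O(k^2\log k)$ linear optimizations find a basis within the set in which all its points have coordinates in $[-2,2]$.
- **Optimal designs** (Kiefer and Wolfowitz, 1960, with Carathéodory's theorem). A compact subset $Z$ of an $m$-dimensional Euclidean space contains a set $Z'$ of at most $2m^2$ points such that $\langle z,w\rangle^2\le m\max_{z'\in Z'}\langle z',w\rangle^2$ for all $z\in Z$ and all $w$.

We construct a set $\mathcal F$ of trained classifiers such that
$$\sup_{h\in\mathcal H}|v^{\sf T}a(h)|\le\frac{16k}{q}\max_{h\in\mathcal F}|v^{\sf T}a(h)|\quad\text{for all }v.\tag{3}$$

Find the span of $a(\mathcal H)$ as in Section A.1, and then a barycentric spanner within it. If the span is $\{0\}$, (3) is trivial. Property (3) does not depend on coordinates, and a smaller dimension only improves the estimates below. We may thus assume that $a(\mathcal H)\subset[-2,2]^k$ and that the scores of the initial set $\mathcal F$ are the canonical basis.

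**Construction.** The space of symmetric tensors of order $q$ has dimension $m=\binom{k+q-1}{q}\le(2ek/q)^q$, and $\langle u^{\otimes q},v^{\otimes q}\rangle=(u^{\sf T}v)^q$. Let
$$V=\{v:|v^{\sf T}a(h)|\le1\text{ for all }h\in\mathcal F\}\subset[-1,1]^k.$$
An optimal design on $\{v^{\otimes q}:v\in V\}$ gives $Q\subset V$ with $|Q|\le2m^2$ and
$$(v^{\sf T}u)^{2q}\le m\max_{v'\in Q}(v'^{\sf T}u)^{2q}\quad\text{for all }v\in V,\ u\in\mathbb R^k.\tag{4}$$
Run at $\pm v$ for all $v\in Q$. If such a run returns $h$ with $(v^{\sf T}a(h))^{2q}>8m$, add one such $h$ to $\mathcal F$ and repeat with the new $V$. Otherwise stop.

On stopping, $(v^{\sf T}a(h))^{2q}\le8m$ for all $v\in Q$ and $h\in\mathcal H$. By (4), for all $v\in V$ and $h\in\mathcal H$,
$$|v^{\sf T}a(h)|\le(8m^2)^{1/(2q)}\le16k/q.$$
This gives (3) by homogeneity.

**Number of runs.** We use a determinant argument as in Khachiyan (1996). Start from $\Lambda=k^{-q}I$ on the tensor space. When $h$ is added, set $z=a(h)^{\otimes q}$ and replace $\Lambda$ by $(1-\gamma)\Lambda+\gamma zz^{\sf T}$, with $\gamma=1/(2m)$.

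At all times $\langle v^{\otimes q},\Lambda v^{\otimes q}\rangle\le1$ for $v\in V$. By Cauchy–Schwarz, a newly added $z$ therefore has $\langle z,\Lambda^{-1}z\rangle>8m$. The update multiplies $\det\Lambda$ by at least $(1-\gamma)^m(1+8m\gamma)\ge5/2$. Since $\Lambda\preceq(4k)^qI$, there are at most $2qm\log_2(2k)$ additions. The total number of runs is at most
$$Ck^2\log k+Cqm^3\log(2k)\le C(2ek/q)^{4q}.$$

**Excess risk.** Let $\lambda$ attain $\Delta$, and let $\hat\lambda\in\mathcal S$ minimize $\max_{h\in\mathcal F}|a_0(h)-\hat\lambda^{\sf T}a(h)|$. Then $|(\hat\lambda-\lambda)^{\sf T}a|\le2\Delta$ on $\mathcal F$, and (3) bounds this quantity by $32(k/q)\Delta$ on $\mathcal H$. A last run at $\hat\lambda$ has $\mathcal E\le2\Delta+64(k/q)\Delta$.

Finally, for $Ck^4\le N\le e^k$, choose the largest $q$ whose bound on the number of runs is at most $N$. Then $1\le q<k$, and maximality gives $\log N\le Cq\log(2ek/q)$. This implies $k/q\le C(k/\log N)\log(2k/\log N)$. ∎

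### A.3 A hidden classifier lemma

All lower bounds use a family of instances indexed by a parameter $\sigma$, uniform on a finite set. An input is $x=(\xi,z,x^\star)$. Here $\xi$ is an independent uniform *tag* in $[0,1]$, $z$ is a *visible* variable, and $x^\star\in\{\pm1\}$. The hidden classifier is $h^\star(x)=x^\star$, which we specify through its margin. We always ensure that:

- on every task, the law of $(\xi,z,y)$ does not depend on $\sigma$;
- on the target, $y$ is uniform and independent of $(\xi,z)$.

Let $\mathcal G$ be a finite class of functions of $z$. Let $\mathcal G[b]$ consist of the classifiers obtained from a *base* $g\in\mathcal G$ by flipping its prediction at no more than $b$ values of the tag. Such a classifier has the scores of its base, yet almost surely any $b$ examples can be fitted at will.

The class of the instance is $\mathcal H_\sigma=\mathcal G_\sigma[b]\cup\{h^\star\}$, where $\mathcal G_\sigma\subset\mathcal G$. Unless stated otherwise, $\mathcal G_\sigma=\mathcal G$. In the exact setting, $b=0$. On $m$ points this class realizes at most $1+|\mathcal G|\sum_{j\le b}\binom mj\le2|\mathcal G|2^b(3/2)^m$ labellings. Hence
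$$\operatorname{VC}(\mathcal H_\sigma)\le3(1+b+\log_2|\mathcal G|).\tag{5}$$

The *reference data* are the values of $(\xi,z,y)$ on all examples; they are empty in the exact setting. The *reference answer* to a run is a maximizer over $\mathcal G[b]$, chosen from the weights and the reference data by a fixed rule. It is *valid* if its base belongs to $\mathcal G_\sigma$ and its objective is at least that of $h^\star$. A valid answer is a maximizer over $\mathcal H_\sigma$.

**Lemma 1 (Hidden classifier).** *Suppose that, for all reference data outside an event of probability $\delta_0$, each fixed allowed run has an invalid reference answer with conditional probability at most $\delta$. Then, for every learner with at most $N$ runs, some instance of the family has $\mathcal E\ge a_0(h^\star)$ with probability at least $1-\delta_0-N\delta$.*

*Proof.* Break ties by returning the reference answer whenever it is valid. Simulate the learner with reference answers only. Its runs in this simulation are functions of the reference data and of its own randomness. Conditioning on both, a union bound shows that all answers are valid with probability at least $1-\delta_0-N\delta$.

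On this event the simulation is the real execution. The output $f$ is then a function of $(\xi,z)$, so $a_0(f)=0$. Averaging over $\sigma$ gives one instance with the required probability. ∎

### A.4 Lower bounds of Theorems 1 and 2

**Theorem 1(ii).** Fix $j$ with $2j<k$. Let $E\subset\mathbb R^k$ be the space of vectors $(\pi(1),\dots,\pi(k))$, where $\pi$ is a polynomial of degree at most $2j$. Let $B$ be the orthogonal projector onto $E^\perp$, whose entries lie in $[-1,1]$.

As in the description of cyclic polytopes by Gale (1963), let $\sigma$ range over the collections of $j$ disjoint pairs $\{i,i+1\}\subset[k]$. There are $M=\binom{k-j}{j}$ of them. The polynomial
$$\pi_\sigma(t)=\prod_{\{i,i+1\}\in\sigma}(t-i)(t-i-1)$$
is nonnegative on the integers, and its zero set $Z_\sigma$ has $2j$ elements. Normalizing its values gives distinct points $\lambda^\sigma\in\mathcal S\cap E$. A polynomial of degree at most $2j$ vanishing on $Z_\sigma$ is a multiple of $\pi_\sigma$. Therefore the continuous nonnegative function
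$$\Phi_\sigma(\mu)=\frac{\|B\mu\|_1}{k}+\sum_{i\in Z_\sigma}\mu_i$$
vanishes on $\mathcal S$ only at $\lambda^\sigma$. By compactness, the sets $\{\mu\in\mathcal S:\Phi_\sigma(\mu)<\eta\}$ are pairwise disjoint for some $\eta\in(0,1)$.

On source $i$, let $z$ be uniform on $[k]$ and $\mathbb E[y\mid z]=B_{zi}$. Let the margin of $h^\star$ be independent of $(z,y)$, with mean $-1$ if $i\in Z_\sigma$ and mean $\eta$ otherwise. The target is the mixture $\lambda^\sigma$. Since $B\lambda^\sigma=0$, its label is uniform and independent of $z$. Also $a_0(h^\star)=\eta$.

Let $\mathcal G$ contain all binary functions of $z$. At $\mu\in\mathcal S$, the best objective in $\mathcal G$ is $\|B\mu\|_1/k$, while that of $h^\star$ is at most $\eta-\sum_{i\in Z_\sigma}\mu_i$. The reference answer is thus invalid only if $\Phi_\sigma(\mu)<\eta$, which holds for at most one $\sigma$. Every nonzero mixture run can be normalized to $\mathcal S$, and the answer to the zero run is valid.

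Lemma 1 with $\delta=1/M$ gives $N\ge M/2$. Choose the $j$ maximizing $M$. Stirling's formula at the integer nearest to $k(5-\sqrt5)/10$ shows that $M\ge c\varphi^k/\sqrt k$. ∎

**Theorem 1(iii) and Theorem 4(ii).** Let $y$ be uniform, and let $z$ list the predictions of $\mathcal G=\{g_1,\dots,g_k\}$. The margin of $g_j$ is $1$ on source $j$. All other margins, including those on the target, are independent uniform signs, independent of $y$.

For $\sigma\in[k]$, let $x^\star=g_\sigma(z)$ on the sources and $x^\star=y$ on the target. Set $\mathcal G_\sigma=\mathcal G\setminus\{g_\sigma\}$, and take $b=n_0$ in the finite sample setting. Then $a_0=a_\sigma$ on $\mathcal H_\sigma$, so $\Delta=0$, and $a_0(h^\star)=1$.

Some member of $\mathcal G[b]$ with base $g_\sigma$ always does at least as well as $h^\star$. The reference answer is therefore invalid only if its base is $g_\sigma$. Lemma 1 with $\delta=1/k$, together with (5), proves both claims. ∎

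**Theorem 2.** Let $K=\lfloor k/2\rfloor$, and index the sources by $(i,\pm)$ with $i\in[K]$. A leftover source gives score zero to every classifier. Let $\sigma\in\{\pm1\}^K$, and let $\lambda^\sigma$ be uniform on the sources $(i,\sigma_i)$. Let $U$ be a $1/2$-net of the unit sphere of $\mathbb R^K$ with $|U|\le5^K$.

The label is uniform, and $z$ lists the predictions of $\mathcal G=\{g_u:u\in U\}$. All margins are independent of one another and of $y$, with the following means.

| | source $(i,\pm)$ | target |
|---|---|---|
| $g_u$ | $\pm\rho u_i$ | $0$ |
| $h^\star$ | $\pm\eta\sigma_i$ | $\eta$ |

Set $t=\sqrt{2\log(100N)}$, take $0<\eta\le1/(4t)$ and $\rho=2t\eta$, and let $\mathcal G_\sigma=\{g_u:|u^{\sf T}\sigma|\le t\}$. Under the mixture $\lambda^\sigma$, the score of $g_u$ is $\rho u^{\sf T}\sigma/K$ and that of $h^\star$ is $\eta$. Hence
$$\Delta\le\rho t/K=2t^2\eta/K.\tag{6}$$

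For a run at $v$, put $W_i=v_{i,+}-v_{i,-}$. The reference answer $g_u$ has objective at least $\rho\|W\|/2=t\eta\|W\|$, while $h^\star$ has objective $\eta W^{\sf T}\sigma$. The answer is invalid only if $|u^{\sf T}\sigma|>t$ or $W^{\sf T}\sigma>t\|W\|$. By Hoeffding's inequality this has probability at most $3e^{-t^2/2}<1/(10N)$.

Lemma 1 gives $\mathcal E\ge\eta$ with probability at least $0.9$. With (6), this yields $\alpha(k,N)\ge K/(2t^2)\ge ck/\log N$. ∎

### A.5 Proof of Theorem 3

#### A.5.1 Counting the runs

Fix $\varepsilon\in[\varepsilon_0,1/2]$, so that $n_0\ge400kL$. Let $\tau_s=\sum_jt_j$ be the total weight recorded at stage $s$.

**Lemma 2 (Deterministic bounds).** *For $s\le\bar s$, we have $0\preceq A_s-P_s\preceq n_0^3I$ and $\operatorname{rank}(A_s-P_s)\le r_s$. For $s<\bar s$,*
$$\tau_s\le2r_sL/\theta_s\le r_sb_s/2.$$
*Algorithm 2 makes at most $3kL$ records and $J$ probes, and $A_{\bar s}=P_{\bar s}$.*

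*Proof.* The claims on $A_s-P_s$ hold for $s=0$. Assume them at stage $s$. They imply that each matrix $R$ of this stage is positive semidefinite with rank at most $r_s$. Consider
$$\Psi(B)=\log\det(A_s+B)-\log\det(P_s+B)\ge0.$$
Since $P_s\succeq I$, we have $\Psi(0)\le r_sL$.

A record doubles $\det(P_s+B)$ and multiplies $\det(A_s+B)$ by $2-t\,\tilde a^{\sf T}R\tilde a$. It therefore decreases $\Psi$ by at least $t\theta_s/2$, which proves the bound on $\tau_s$. As $\|\tilde a\|^2\le k$, it follows that $B\preceq k\tau_sI\preceq n_0^3I$ throughout the stage. The determinant can thus double only finitely often, and the stage ends.

The matrix $\hat\Sigma_s$ has trace $\tau_s$, so $I-\Pi_s$ has rank at most $\tau_s/b_s\le r_{s+1}$. Since $A_{s+1}-P_{s+1}=X_s^{\sf T}(I-\Pi_s)X_s$, the induction is complete. As $r_{\bar s}<1$, we obtain $A_{\bar s}=P_{\bar s}$.

Let $T$ be the total number of records. Using $P_{\bar s}-P_0\preceq k\sum_s\tau_sI\preceq n_0^3I$,
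$$T\log2=\sum_{s<\bar s}\log\frac{\det A_{s+1}}{\det P_s}\le\log\frac{\det P_{\bar s}}{\det P_0}+L\sum_{s\ge1}r_s\le2kL.$$
Thus $T\le3kL$, and there are at most $(T+\bar s)\ell\le J$ probes. ∎

Each value of $\varepsilon$ costs at most $2J+1$ runs, and there are at most $CL$ values. This proves the bound $CkL^3$.

#### A.5.2 Gaussian widths and matrix inequalities

Define
$$\|v\|_*=\sup_{h\in\mathcal H}|v^{\sf T}a(h)|+\Gamma\|v\|_D,\qquad \omega(R)=\mathbb E\|g\|_*\quad\text{for }g\sim\mathcal N(0,R).$$
By Jensen's inequality and the triangle inequality, $\omega$ is nondecreasing in the Loewner order and subadditive. For a unit vector $u$, comparing $R$ with $R^{1/2}uu^{\sf T}R^{1/2}$ gives
$$\|R^{1/2}u\|_*\le\sqrt{\pi/2}\;\omega(R).\tag{7}$$
The Gaussian Poincaré inequality then yields $\mathbb E\|g\|_*^2\le3\omega(R)^2$. By the Paley–Zygmund inequality,
$$\mathbb P\big(\|g\|_*\ge\omega(R)/2\big)\ge1/12.\tag{8}$$

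We also use the matrix Chernoff inequalities (Tropp, 2015, Theorem 5.1.1). Let $Z$ be a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $\rho$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb EZ$. Then
$$\mathbb P\big(\lambda_{\min}(Z)\le\mu_-/2\big)\le me^{-\mu_-/(8\rho)},\qquad \mathbb E\|Z\|\le(e-1)\mu_++\rho\log m.\tag{9}$$

#### A.5.3 Four events

Fix a minimizer $\lambda$ in (2). Let $\varepsilon$ be the smallest grid value that is at least $\max\{\varepsilon_0,\sqrt k\,\Gamma\|\lambda\|_D\}$; it is at most twice this maximum. If no such value exists, the maximum exceeds $1/4$ and (2) follows from $\mathcal E\le2$. For this $\varepsilon$, each event below has probability at least $0.99$.

**(E1) Training scores.** For all $v$ and all $h\in\mathcal H$, we have $|v^{\sf T}(\hat a(h)-a(h))|\le\Gamma\|v\|_D$.

Indeed, if $\|v\|_D=1$, the example weights $v_i/n_i$ have squares summing to one. Symmetrization, Dudley's entropy integral and the covering bound of Haussler (1995) bound the expected supremum over $h$ by $C\sqrt d$. By McDiarmid's inequality, the supremum exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. A union bound over a $1/2$-net of $\{\|v\|_D=1\}$, of size at most $5^k$, gives the uniform bound $C\sqrt{d+k}\le\Gamma$.

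**(E2) Validation scores.** At every probe,
$$|v^{\sf T}(\tilde a-a(h))|\le\Gamma\|v\|_D\ \text{ for all }v,\qquad |\lambda^{\sf T}(\tilde a-a(h))|\le\frac{\Gamma\|\lambda\|_D}{\sqrt{kL}}.$$

The block is independent of $h$ and has at least $n_i/(2J)$ examples of source $i$. By Hoeffding's inequality and a union bound, at all probes the error in coordinate $i$ is at most $C\sqrt{JL/n_i}$, and the error along the fixed vector $\lambda$ is at most $C\sqrt{JL}\,\|\lambda\|_D$. Cauchy–Schwarz and the definition of $\Gamma$ give the two claims.

**(E3) Probes.** Write $g=R^{1/2}u$ with $u$ standard Gaussian in the range of $R$. Call a probe of stage $s$ *typical* if $\|g\|_*\ge\omega(R)/2$ and $\|u\|^2\le24r_s$. The event is that any $\ell$ consecutive probes include a typical one.

By (8) and Markov's inequality, each probe is typical with conditional probability at least $1/24$. The event therefore fails with probability at most $J(23/24)^\ell\le0.01$.

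**(E4) Target noise.** With $\Sigma_s=\mathbb E_0[\psi_s\psi_s^{\sf T}]$, we have $\Pi_s\Sigma_s\Pi_s\preceq3b_s\Pi_s$ for every $s$.

The first batch of stage $s$ is independent of the records of that stage. Put $M=\Sigma_s+b_sI$. The matrices $M^{-1/2}(\psi_s\psi_s^{\sf T}+b_sI)M^{-1/2}$ have mean $I$ and norm at most $1+\tau_s/b_s\le2r_s$. By (9) and $b_s\ge16Lr_s$, we have $\hat\Sigma_s+b_sI\succeq M/2$ except with probability $3kLe^{-L}$. Then $\Sigma_s\preceq2\hat\Sigma_s+b_sI$, and the claim follows from the definition of $\Pi_s$. The failure probabilities sum to at most $1/n_0\le0.01$.

#### A.5.4 Error of the estimator

We work on the intersection of the four events and write $P=P_{\bar s}$.

**Width.** The last $\ell$ probes of stage $s$ all pass and share the same matrix $R$. One of them is typical. For this probe, (E1), the choice of $h$ and (E2) give
$$\|g\|_*\le|g^{\sf T}\hat a(h)|+2\Gamma\|g\|_D\le|g^{\sf T}\tilde a|+4\Gamma\|g\|_D.$$
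Since the probe passes, $|g^{\sf T}\tilde a|\le\|u\|\sqrt{\theta_s}$. Since $R\preceq P_0^{-1}$ and $\Gamma^2D\preceq(\varepsilon^2/k)P_0$, we also have $\Gamma\|g\|_D\le\|u\|\sqrt{\theta_s}$. Therefore
$$\omega(R)\le10\sqrt{24r_s\theta_s}\le50\cdot2^{-s/4}\varepsilon.$$
At the end of the stage, $A_{s+1}^{-1}=(A_s+B)^{-1}+R\preceq A_s^{-1}+R$. Moreover $\omega(A_0^{-1})\le2\varepsilon$, by the definition of $A_0$ and the bound $\|v\|_*\le\sqrt k\|v\|+\Gamma\|v\|_D$. Summing over the stages and using $A_{\bar s}=P$,
$$\omega(P^{-1})\le C\varepsilon.\tag{10}$$

**Fluctuation.** The second batches affect neither the records, nor the projectors, nor the four events. Condition on everything else. Then $\hat\lambda=P^{-1/2}\sum_l\zeta_l$, where an example of the second batch of stage $s$ contributes the independent vector
$$\zeta_l=b_s^{-1}P^{-1/2}X_s^{\sf T}\Pi_s\psi_s(x_l,y_l).$$
Recall that $\sum_sX_s^{\sf T}\Pi_sX_s=P-P_0$. With (E4) and Lemma 2, this gives
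$$\sum_l\mathbb E\zeta_l\zeta_l^{\sf T}\preceq3I,\qquad \|\zeta_l\|^2\le\frac{\tau_s}{b_s^2}\le\frac1{32L}.$$
By (9), the matrix $Z=\sum_l\zeta_l\zeta_l^{\sf T}$ has $\mathbb E\|Z\|\le6$. Symmetrization with Gaussian multipliers and the monotonicity of $\omega$ now give
$$\mathbb E\|\hat\lambda-\mathbb E\hat\lambda\|_*\le\sqrt{2\pi}\;\mathbb E\,\omega(P^{-1/2}ZP^{-1/2})\le\sqrt{12\pi}\;\omega(P^{-1}).$$
By (10) and Markov's inequality, $\|\hat\lambda-\mathbb E\hat\lambda\|_*\le C\varepsilon$ with conditional probability at least $0.99$.

**Bias.** Write $\mathbb E\bar\psi_s=X_s\lambda+e_s$. By (E2), the $j$-th entry of $e_s$ has magnitude at most $\sqrt{t_j}\,\beta$, where
$$\beta=\Delta(\lambda)+\frac{\Gamma\|\lambda\|_D}{\sqrt{kL}}\le\Delta(\lambda)+\frac{\varepsilon}{k\sqrt L}.$$
We have $P(\mathbb E\hat\lambda-\lambda)=\sum_sX_s^{\sf T}\Pi_se_s-P_0\lambda$. Since $\|v\|_P^2=\|v\|_{P_0}^2+\sum_s\|\Pi_sX_sv\|^2$, Cauchy–Schwarz and Lemma 2 give
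$$\|\mathbb E\hat\lambda-\lambda\|_P^2\le\|\lambda\|_{P_0}^2+\beta^2\sum_s\tau_s\le2+\frac{4k^2L\beta^2}{\varepsilon^2}.$$
Combining this with (7), (10) and the bound on the fluctuation,
$$\|\hat\lambda-\lambda\|_*\le C\big(\varepsilon+k\sqrt L\,\Delta(\lambda)\big).$$

**Conclusion.** Let $\hat h$ be returned by the run at $\hat\lambda$. By (E1), $\hat\lambda^{\sf T}(a(h)-a(\hat h))\le2\Gamma\|\hat\lambda\|_D$ for all $h\in\mathcal H$. Hence
$$\mathcal E(\hat h)\le2\Delta(\lambda)+2\|\hat\lambda-\lambda\|_*+2\Gamma\|\lambda\|_D\le C\big(\varepsilon+k\sqrt L\,\Delta(\lambda)\big).$$
Selecting among at most $CL$ candidates on independent target examples adds at most $C\sqrt{L/n_0}$, with probability at least $0.99$. The six failure probabilities sum to less than $0.1$, and the choice of $\varepsilon$ gives (2). ∎

### A.6 Proof of Theorem 4

Part (ii) was proved in Section A.4. For the other parts, let $K=k/2$, index the sources by $(i,\pm)$, and take $\sigma\in\{\pm1\}^K$. As before, $\lambda^\sigma$ is uniform on the sources $(i,\sigma_i)$.

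#### A.6.1 Part (i)

On source $(i,\pm)$, draw $i'$ uniformly from $[K]\setminus\{i\}$. Let $z$ be the unordered pair $\{i,i'\}$, and let $y=1$ if $i<i'$ and $y=-1$ otherwise. The margin of $h^\star$ is independent of $(z,y)$. Its mean is $1/2$ on $(i,\sigma_i)$ and $-1$ on $(i,-\sigma_i)$.

The target is the mixture $\lambda^\sigma$. Its label is uniform and independent of $z$, and $a_0(h^\star)=1/2$. Let $\mathcal G$ contain all binary functions of $z$, and let $b=n_0$. The VC bound follows from (5).

The class $\mathcal G[b]$ can fit the target examples optimally without changing any source prediction. It is thus enough to compare source objectives. If the source weights vanish, the reference answer is valid. Otherwise normalize them to $\mu\in\mathcal S$, and put
$$\nu_i=\mu_{i,+}+\mu_{i,-},\qquad \bar\nu_i=\min\Big\{\nu_i,\frac1{K-1}\Big\},\qquad S=\sum_i\bar\nu_i\le1.$$
Under $\mu$, the smallest error rate in $\mathcal G$ is
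$$\frac1{K-1}\sum_{i<i'}\min\{\nu_i,\nu_{i'}\}\le\frac S2,$$
because $\frac1{K-1}\sum_{i'\ne i}\min\{\nu_i,\nu_{i'}\}\le\bar\nu_i$ for each $i$. The best score in $\mathcal G$ is therefore at least $1-S$.

For $\nu_i>0$, the variables $\beta_i=\mu_{i,-\sigma_i}/\nu_i$ are independent, lie in $[0,1]$ and have mean $1/2$. Since $\sum_i\bar\nu_i^2\le1/(K-1)$, Hoeffding's inequality gives $\sum_i\bar\nu_i\beta_i\ge S/2-1/12$, except with probability $e^{-(K-1)/72}$. In that case
$$\mu^{\sf T}a(h^\star)=\frac12-\frac32\sum_i\nu_i\beta_i\le\frac58-\frac{3S}4\le1-S-\frac18.$$

As $n\ge Ck^2$ and $|\mathcal G|\le2^{k^2}$, all training scores of $\mathcal G$ are within $1/16$ of their means with probability at least $0.95$. Given the reference data, the same holds for $h^\star$ except with probability $e^{-k}$. Lemma 1 applies with $\delta_0=0.05$ and $\delta=3e^{-k/144}\le1/(20N)$. ∎

#### A.6.2 Parts (iii) and (iv)

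We use the instance built for Theorem 2 in Section A.4, with $t=\sqrt{2\log(100N)}$ and parameters $\rho,\eta\in[0,1/2]$ chosen below. Each $g_u$ is replaced by $M$ copies with independent margins. The set $\mathcal G_\sigma$ contains the copies with $|u^{\sf T}\sigma|\le t$. We take $b=n_0+p$ for an integer $p$ with $16t^2\le p\le n$.

Consider a run with weights $w$. Order the $kn$ source training examples so that $|w_1|\ge|w_2|\ge\cdots$, and write $w'=(w_l)_{l>p}$ and $w''=(w_l)_{l>2p}$. Let $W_i$ be the sum of the entries of $w'$ on source $(i,+)$, minus their sum on source $(i,-)$. Let $T$ be the total absolute weight of the target examples and of the first $p$ source examples.

**The reference answer.** We claim that, for an absolute constant $c_0\in(0,1/4]$ and a suitable $M$, with probability at least $0.95$ the reference objective is at least
$$T+\frac\rho2\|W\|+c_0\sqrt p\,\|w''\|\tag{11}$$
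simultaneously for all $w$. We use a blocking argument in the manner of Montgomery-Smith (1990).

Group the indices $l>p$ by their residue modulo $p$. Because the weights are ordered, each of the $p$ groups has a weight vector $\bar w$ with $\|\bar w\|\ge\|w''\|/\sqrt p$. For one copy of $g_u$, let $Y$ be the weighted sum of its centered margins on a group. The margins have means in $[-1/2,1/2]$, so $\mathbb EY^2\ge\frac34\|\bar w\|^2$ and $\mathbb EY^4\le C\|\bar w\|^4$.

Hölder's inequality gives $\mathbb E\max\{Y,0\}=\mathbb E|Y|/2\ge c\|\bar w\|$. The Paley–Zygmund inequality then gives $\mathbb P(Y\ge c_0\|\bar w\|)\ge c_0$. By independence of the groups, the centered weighted sum over $l>p$ is at least $c_0\sqrt p\,\|w''\|$ with probability at least $c_0^p$.

This last event says that the margin vector belongs to a halfspace. By Sauer's lemma, halfspaces define at most $2^{(kn+1)^2}$ subsets of $\{\pm1\}^{kn}$. Take
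$$M=\big\lceil c_0^{-p}\big((kn+1)^2+k+3\big)\big\rceil.$$
By a union bound, except with probability $e^{-3}<0.05$, for every $u$ each halfspace of probability at least $c_0^p$ contains the margin vector of a copy of $g_u$.

Given $w$, choose $u$ with $u^{\sf T}W\ge\|W\|/2$ and a copy lying in the corresponding halfspace. The mean of its weighted sum over $l>p$ is $\rho u^{\sf T}W$. Fitting the target examples and the first $p$ source examples optimally then gives (11). By (5), the VC dimension is at most $C(n_0+k+p+\log n)$.

**The hidden classifier.** Fix the reference data and $w$. Given $\sigma$, each of the first $p$ margins of $h^\star$ independently takes either sign with probability at least $1/4$. Except with probability $e^{-p/32}$, at least $p/8$ of them oppose the sign of their weight, where zero weights count as positive. This costs at least $p|w_p|/4$.

By Hoeffding's inequality, except with probability $2e^{-t^2/2}$, the centered weighted sum over $l>p$ is at most $t\|w'\|$ and its mean $\eta W^{\sf T}\sigma$ is at most $t\eta\|W\|$. The objective of $h^\star$ is then at most
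$$T-\frac p4|w_p|+t\eta\|W\|+t\|w'\|,\qquad\text{where }\|w'\|\le\sqrt p\,|w_p|+\|w''\|.\tag{12}$$

The base of the reference answer lies outside $\mathcal G_\sigma$ with probability at most $2e^{-t^2/2}$. So, provided (12) is at most (11) for all $w$, Lemma 1 applies with $\delta_0=0.05$ and $\delta=5e^{-t^2/2}=1/(20N)$. It gives $\mathcal E\ge\eta$ with probability at least $0.9$. It remains to choose the parameters.

**Part (iii).** Take $p=\lceil t^2/c_0^2\rceil$, $\rho=2t\eta$ and
$$\eta=\min\Big\{\frac{K\Delta_0}{2t^2},\frac1{4t}\Big\}.$$
Then $t\eta\|W\|=\rho\|W\|/2$ and $t\le c_0\sqrt p\le\sqrt p/4$, so (12) is at most (11). By (6), $\Delta\le\Delta_0$. The assumption on $d$ ensures that $p\le n$ and that the VC dimension is at most $d$.

**Part (iv).** Take $\rho=0$. The target is then exactly the mixture $\lambda^\sigma$, and $\|\lambda^\sigma\|_D^2=2/(kn)$. Take $p=\lfloor cd\rfloor$, with $c$ small enough that the VC dimension is at most $d$. The assumption on $d$ gives $t\le c_0\sqrt p/2$ and $p\le n$. Set
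$$\eta=\frac{c_0}{2t}\sqrt{\frac p{2n}}\le\frac12.$$
By Cauchy–Schwarz, $\|W\|\le\sqrt{2n}\,\|w'\|$. Hence $t\eta\|W\|+t\|w'\|\le c_0\sqrt p\,\|w'\|$, and (12) is again at most (11). Finally,
$$\eta\ge c\sqrt{\frac d{n\log N}}\ge c\sqrt{\frac{kd}{\log N}}\;\|\lambda^\sigma\|_D.\qquad∎$$
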